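# Low Degree Loss Functions without Spurious Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the degree of a sum-of-squares (SOS) loss function for $k$ points in $\mathbb R^n$ can be when spurious minimizers are forbidden. For generic points, degree $2d$ suffices whenever $k\le\binom{n+d-1}{d}-n+1$. Thus quartics handle $\binom n2+1$ points, where Nie and Zhong obtained $n+1$. For each fixed $d\ge2$ the count is asymptotically optimal. For generic sets with $k<\binom{2n-2}{n}$ and $n\ge4$, forbidding spurious minimizers raises the minimum SOS degree by at most two, and this increase does occur. We also find the sharp degree bound for arbitrary sets of given cardinality and affine dimension. In fixed dimension, we reach the optimal order $k^{1/n}$ for evenly spaced sets, and the same order up to logarithms for random sets.

## 1. Introduction

This paper is about polynomials with prescribed minimizers. We ask two questions. Can a loss function for a finite set have minimum degree and also be free of spurious minimizers? If not, how much larger must the degree be?

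Let $S\subseteq\mathbb R^n$ consist of $k$ points, where $n,k\ge2$. A *loss function* for $S$ is a function whose set of global minimizers is $S$. Its other local minimizers are called *spurious*. We construct loss functions with a slightly stronger property than having none. Call a polynomial $f$ *benign* for $S$ if

- $f$ is SOS and coercive;
- $f=0$ and $\nabla^2f\succ0$ on $S$;
- $\nabla^2f$ has a negative eigenvalue at each critical point outside $S$.

Such an $f$ has zero set $S$ and no spurious minimizers. We compare the numbers
$$
\begin{aligned}
\alpha(S)&=\min\{\deg f: f\text{ is SOS with zero set }S\},\\
\beta(S)&=\min\{\deg f: f\text{ is benign for }S\}.
\end{aligned}
$$
The zeros of an SOS quadratic form an affine subspace, so $4\le\alpha(S)\le\beta(S)$.

The closest earlier work is by Nie and Zhong [6]. They build low degree SOS loss functions from generating polynomials, and they observe that these can have spurious minimizers. Their Theorem 4.1 shows that the quartic
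$$
\sum_i x_i^2(x_i-1)^2+\sum_{i<j}x_i^2x_j^2 \tag{1.1}
$$
has none. A change of variables extends this to $k\le n+1$ affinely independent points, with a zero set larger than $S$ when $k\le n$. For $k>n+1$, they exclude spurious minimizers for a lifted function on $\mathbb R^{k-1}$, but not for its pullback to $\mathbb R^n$.

The product $\prod_{u\in S}\|x-u\|^2$ can have arbitrarily many spurious minimizers in $\mathbb R^3$, as shown by Bauer, Catanese and Di Scala [1]. Sontag [7] constructs polynomials with local minimizers on $S$ and no other critical points, without prescribing their values on $S$. His triangular change of variables also yields an SOS loss function of degree $2k$ without spurious minimizers. We know no better earlier bound in the original variables for generic sets with $k>n+1$.

### Contributions

Our results are as follows.

- If $S$ is generic, $d\ge2$ and $k\le\binom{n+d-1}{d}-n+1$, then $\beta(S)\le2d$. If also $k\ge\binom{n+d-1}{d-1}$, then $\alpha(S)=\beta(S)=2d$ (Theorem 4.2).
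- If $S$ is generic, $n\ge4$ and $k<\binom{2n-2}{n}$, then $\beta(S)\le\alpha(S)+2$. For certain $k$, equality holds on an open set of configurations (Corollary 4.3 and Theorem 4.4).
- Every $S$ with affine hull of dimension $h$ satisfies $\beta(S)\le2(k-h+1)$. This is sharp for all possible $k$ and $h$ (Theorem 4.5).
- For fixed $n$, an $r$-separated subset of the unit ball has $\beta(S)=O(1/r)$. A random set has $\beta(S)=O(k^{1/n}\log^2k)$ with high probability. The exponent $1/n$ is optimal (Corollary 5.4).

Section 2 fixes notation. Section 3 gives a construction based on the lines joining one point of $S$ to the others. Section 4 derives degree bounds from it and proves their sharpness. Section 5 gives a second construction, suited to many points in a fixed dimension.

## 2. Preliminaries

### Notation

We write $\mathbb R[x]_d$ for the real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$, and $I_d(S)$ for those vanishing on $S$. A *form* is a homogeneous polynomial. The standard basis vectors are $e_i$, and $B(u,\rho)$ is a closed Euclidean ball. A set is *$r$-separated* if distinct points have distance at least $r$. A property of tuples of points is *generic* if it holds outside a proper algebraic subset.

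For a fixed vector $w$, the directional derivative is $\partial_w=w\cdot\nabla$. The Euler operator is $E=x\cdot\nabla$. A form $P$ of degree $2d$ satisfies $EP=2dP$.

We call $z$ a *second-order point* of $f$ if $\nabla f(z)=0$ and $\nabla^2f(z)\succeq0$. In that case
$$
Ef(z)=0,\qquad E^2f(z)\ge0. \tag{2.1}
$$

If an SOS polynomial of degree at most $2d$ vanishes on $S$, it is a sum of squares of elements of $I_d(S)$. A generic set with $k\ge\dim\mathbb R[x]_{d-1}$ has $I_{d-1}(S)=0$. Hence
$$
\alpha(S)\ge2d\quad\text{for generic }S\text{ with }k\ge\tbinom{n+d-1}{d-1}. \tag{2.2}
$$
Both $\alpha$ and $\beta$ are invariant under invertible affine maps.

## 3. A class of benign loss functions

Translate $S$ so that $0\in S$. Let $\Lambda$ be the union of the lines $\mathbb Ru$ with $u\in S\setminus\{0\}$. We apply a quadratic penalty for leaving $\Lambda$. The penalty can be chosen homogeneous, and then Euler's identity shows that it has no critical points outside $\Lambda$.

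The construction needs the following data.

**(C1)** A tuple $p$ of forms of degree $d$ with real zero set $\Lambda$, whose Jacobian has rank $n-1$ on $\Lambda\setminus\{0\}$.

**(C2)** A polynomial $a\in\mathbb R[x]_d$ whose restriction to each line $\ell$ of $\Lambda$ has degree $d$ and real zero set $S\cap\ell$. The nonzero real roots of the restriction are simple, and $aa''<0$ wherever $a'=0\ne a$ on $\ell$.

**(C3)** A map $b\in(\mathbb R[x]_d)^n$ that vanishes on $S$ and satisfies $b(x)=x+O(\|x\|^2)$ at the origin.

**Proposition 3.1.** *Assume (C1)–(C3). For every sufficiently small $\eta>0$ there is $M_0$ such that, for all $M\ge M_0$, the polynomial*
$$
f_M=M\|p\|^2+a^2+\eta\|b\|^2
$$
*has degree $2d$ and is benign for $S$.*

*Proof.* Put $P=\|p\|^2$ and $q=a^2+\eta\|b\|^2$.

First, we choose $\eta$. Fix a line $\ell$ of $\Lambda$ with linear coordinate $s$. If a nonzero nonnegative polynomial $\gamma(s)$ vanishes at $s_0$, then $(s-s_0)\gamma'>0$ in a punctured neighborhood of $s_0$, and $s\gamma'>0$ for large $|s|$. This applies to the restrictions of both $a^2$ and $\|b\|^2$. So the critical points of $q|_\ell$ outside $S$ lie in a compact subset of $\ell\setminus S$ that is independent of $\eta$.

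By (C2), $a^2|_\ell$ has no second-order point in this subset. Second-order points are preserved under the limit $\eta\to0$. Therefore, for small $\eta$,
$$
q|_\ell\text{ has no second-order point outside }S,\text{ for every line }\ell\text{ of }\Lambda. \tag{3.1}
$$

Next, we estimate $P$ near a point $w\in\Lambda\setminus\{0\}$. Let $y$ be the component of $x$ orthogonal to $w$. Since $p$ vanishes when $y=0$, we can write $P=y^TA(x)y$ with a polynomial matrix $A$ acting on $w^\perp$. The rank condition gives $A(w)\succ0$. Both $y\cdot\nabla P$ and $(x-w)\cdot\nabla P$ equal $2P+O(\|x-w\|\|y\|^2)$. Hence, near $w$,
$$
y\cdot\nabla P\ge P,\qquad (x-w)\cdot\nabla P\ge P. \tag{3.2}
$$
The second inequality also holds for $w=0$, by Euler's identity.

Now let $M\ge1$. The Hessian of $f_1$ is positive definite at $0$ by (C3). It is positive definite at $w\in S\setminus\{0\}$ because $\nabla^2P(w)$ has kernel $\mathbb Rw$ and $\partial_wa(w)\ne0$. So $\nabla^2f_M\succ0$ on $S$. Moreover,
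$$
(x-w)\cdot\nabla f_M\ge(x-w)\cdot\nabla f_1>0
$$
in a punctured neighborhood of each $w\in S$ that is independent of $M$.

The degree $2d$ part of $f_1$ is positive outside $\Lambda$ by (C1), and on $\Lambda\setminus\{0\}$ by (C2). Thus $f_M$ is coercive, and $Ef_M\ge Ef_1>0$ outside a fixed ball. Consequently, one compact set $K$ disjoint from $S$ contains the critical points outside $S$ of every $f_M$.

Finally, suppose that $z_j\in K$ is a second-order point of $f_{M_j}$, with $M_j\to\infty$. We may assume $z_j\to w\in K$. By (2.1),
$$
2dM_jP(z_j)+Eq(z_j)=0,\qquad 4d^2M_jP(z_j)+E^2q(z_j)\ge0. \tag{3.3}
$$
The equation forces $P(w)=0$, so $w\in\Lambda\setminus S$. Let $y_j$ be the component of $z_j$ orthogonal to $w$. From $y_j\cdot\nabla f_{M_j}(z_j)=0$ and (3.2), we get
$$
0\le M_jP(z_j)\le\|y_j\|\,\|\nabla q(z_j)\|\to0 .
$$
Passing to the limit in (3.3) gives $Eq(w)=0$ and $E^2q(w)\ge0$. So $w$ is a second-order point of $q|_{\mathbb Rw}$, contrary to (3.1). ∎

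**Example 3.2.** i) For $S=\{0,e_1,\dots,e_n\}$, take $p=(x_ix_j)_{i<j}$ and $b=(x_i-x_i^2)_i$. Then $\|p\|^2+\|b\|^2$ is the quartic (1.1), which is the model for our construction.

ii) Let $S=\{0\}\cup\{e_i+e_j:i<j\}$ and $\sigma=x_1+\dots+x_n$. Conditions (C1)–(C3) hold with $d=2$ and
$$
p_i=x_i(2x_i-\sigma),\qquad a=\sigma(2-\sigma),\qquad b_i=x_i-x_i^2 .
$$
So these $\binom n2+1$ points have a benign quartic.

## 4. Loss functions of minimum degree

### 4.1. Generic sets

The next lemma is known. It is a case of the generalized trisecant lemma (see [5]). We include a proof based on a configuration of Blekherman [2, Section 4].

**Lemma 4.1.** *Let $1\le j\le\binom{n+d-1}{d}-n$. For generic $w_1,\dots,w_j\in\mathbb R^n$:*

1. *forms of degree $d$ can take any prescribed values at $w_1,\dots,w_j$;*
2. *a basis $p$ of the degree $d$ forms vanishing at these vectors satisfies (C1) for $\Lambda=\bigcup_i\mathbb Rw_i$.*

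*Proof.* We prove this over $\mathbb C$, with complex zero sets. The real statement follows, since real vectors admit a real basis $p$.

Let $X=\{\gamma\in\mathbb N^n:\sum\gamma_i=d\}$ and $\sigma=\sum x_i$. For $\gamma\in X$, the form
$$
\phi_\gamma=\prod_{i=1}^n\prod_{t=0}^{\gamma_i-1}(d\,x_i-t\sigma)
$$
is nonzero at $\gamma$ and zero on the rest of $X$. Choose distinct $w_1,\dots,w_j$ in $X'=X\setminus\{de_1,\dots,de_n\}$. Then (1) holds, and the $\phi_\gamma$ indexed by the unchosen points form a basis $p$.

The $n$ forms $\phi_{de_i}$ have no common nonzero root with $\sigma=0$. On the hyperplane $\sigma=d$, they are multiples of $x_i(x_i-1)\cdots(x_i-d+1)$. So their common zero set there is $X'$, and their Jacobian has rank $n-1$ on it. The other members of $p$ remove the unchosen points of $X'$. Thus (2) holds for this configuration.

Both properties survive small perturbations of the $w_i$. Indeed, (1) is a rank condition, and it lets us choose $p$ continuously. Near each projective point $[w_i]$, some $n-1$ members of $p$ have a unique common zero, with full rank, by the inverse function theorem. This zero must be the perturbed point. By compactness, no zeros appear elsewhere in projective space.

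The tuples satisfying (1) and (2) form a constructible set, by Chevalley's theorem. This set has nonempty Euclidean interior, so it contains a nonempty Zariski open set. ∎

**Theorem 4.2.** *Let $d\ge2$ and $k\le\binom{n+d-1}{d}-n+1$. Then a generic set $S$ of $k$ points in $\mathbb R^n$ has a benign loss function of degree $2d$. If also $k\ge\binom{n+d-1}{d-1}$, then $\alpha(S)=\beta(S)=2d$.*

*Proof.* After a translation, $S=\{0,w_1,\dots,w_{k-1}\}$ with generic $w_i$. Lemma 4.1(2) gives (C1). By Lemma 4.1(1), there is a vector $\Psi$ of degree $d$ forms with $\Psi(w_i)=w_i$ for all $i$. Then $b=x-\Psi$ satisfies (C3).

Choose $\nu\in\{1,2\}$ so that $d-\nu$ is odd. Take a linear form $\lambda$ that is nonzero at every $w_i$, and a degree $d$ form $\psi$ with $\psi(w_i)=\lambda(w_i)^\nu$. For $a=\lambda^\nu-\psi$, we have
$$
a(sw_i)=\lambda(w_i)^\nu(s^\nu-s^d).
$$
The real roots of $s^\nu-s^d$ are $0$ and the simple root $1$. Its only nonzero real critical point is $s_*=(\nu/d)^{1/(d-\nu)}\in(0,1)$. There its value is positive and its second derivative is $-d(d-\nu)s_*^{d-2}<0$. So (C2) holds.

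The conclusions follow from Proposition 3.1 and (2.2). ∎

By (2.2), a generic set with $k\ge\binom{n+d}{d}$ has no SOS loss function of degree at most $2d$ vanishing on it. For fixed $d$, the bound in Theorem 4.2 equals $(1-O(1/n))\binom{n+d}{d}$, so it is asymptotically optimal. For quartics, the two counts are $\binom n2+1$ and $\binom{n+2}2$.

**Corollary 4.3.** *If $n\ge4$ and $k<\binom{2n-2}{n}$, then $\beta(S)\le\alpha(S)+2$ for generic $S$.*

*Proof.* Let $d\ge2$ be the least integer with $k<N:=\binom{n+d}{d}$. Then $d\le n-2$. Also $\alpha(S)\ge2d$, by (2.2) if $d>2$ and trivially if $d=2$. The ratio $\binom{n+d}d/(d+1)$ increases with $d$, so $N/(d+1)\ge\binom{n+2}2/3\ge n-2$. Hence
$$
\binom{n+d}{d+1}=\frac{nN}{d+1}\ge N+\frac N{d+1}\ge k+n-1 .
$$
Apply Theorem 4.2 with $d+1$ in place of $d$. ∎

### 4.2. When the minimum degree is not enough

The term $+2$ in Corollary 4.3 cannot be dropped.

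**Theorem 4.4.** *Let $3\le d\le n-1$ and $k=\binom{n+d}{d}-n-1$. There is a nonempty open set of configurations $S$ of $k$ points such that*
$$
\alpha(S)=2d,\qquad\beta(S)=2d+2,
$$
*and every SOS polynomial of degree $2d$ with zero set $S$ has a spurious minimizer.*

*Proof.* First, we construct a special configuration. Let $Z$ be the set of nonzero vertices of the cube $\{0,1\}^{d+1}\times\{0\}\subseteq\mathbb R^n$. The alternating sum over this cube annihilates $\mathbb R[x]_d$. So every element of $I_d(Z)$ vanishes at $0$. The space $I_d(Z)$ contains all $x_i-x_i^2$, as well as
$$
p_0=\sum_{i=1}^n(x_i^2-x_i^d).
$$
Thus the map $h\mapsto\nabla h(0)$ sends $I_d(Z)$ onto $\mathbb R^n$, with $p_0$ in its kernel.

The polynomial $p_0$ changes sign. It is irreducible, because its leading form defines a smooth projective hypersurface and $n\ge3$. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros [3, Theorem 4.5.1].

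Suppose the kernel contains some $h\notin\mathbb Rp_0$. Then there is a real point $v$ with $p_0(v)=0\ne h(v)$, and necessarily $v\neq0$. Add $v$ to $Z$. The kernel loses one dimension and still contains $p_0$. The map stays onto, since values at $v$ can be corrected by multiples of $h$.

Repeat this until the kernel is $\mathbb Rp_0$, so that $\dim I_d(Z)=n+1$. Then discard points that impose redundant conditions. We obtain a set $Z$ of $k$ nonzero points that impose independent conditions on $\mathbb R[x]_d$. The space $I_d(Z)$ has a basis $p_0,\dots,p_n$ with
$$
p_0=\|x\|^2+O(\|x\|^3),\qquad p_i=x_i+O(\|x\|^2)\quad(i\ge1).
$$

Next, let $S$ be near $Z$. Then $I_d(S)$ has a basis $p_0^S,\dots,p_n^S$ that depends smoothly on $S$ and equals the above basis at $Z$. By the inverse function theorem with parameters, $(p_1^S,\dots,p_n^S)$ has a local inverse $\Phi_S$ with $\Phi_Z(0)=0$. It is defined near a fixed small ball $B(0,\rho)$, depends continuously on $S$, and has image disjoint from $S$.

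Put $\phi_S=p_0^S\circ\Phi_S$, so that $\phi_Z(z)=\|z\|^2+O(\|z\|^3)$. Shrink $\rho$, and then the neighborhood of $Z$. We can arrange that, for all $\|z\|=\rho$, the function
$$
t\mapsto\phi_S(tz)-t\phi_S(z)
$$
is positive at $t=-1/2$ and negative at $t=1/2$. It therefore vanishes at some $t$ with $|t|<1/2$.

Let $f$ be SOS, of degree at most $2d$, with zero set $S$. Then $F=f\circ\Phi_S$ is a quadratic form in $(\phi_S(z),z)$, and $F>0$ on $B(0,\rho)$. For $z$ and $t$ as above,
$$
F(tz)=t^2F(z)<F(z).
$$
So the minimum of $F$ over the ball is attained in the interior. This gives a spurious minimizer of $f$, and hence $\beta(S)\ge2d+2$.

Finally, take $S$ generic in this neighborhood. Lemma 4.1, applied in $n+1$ variables to the vectors $(1,u)$ with $u\in S$, shows that $I_d(S)$ has zero set $S$. With (2.2), this gives $\alpha(S)=2d$. Since $d\le n-1$, we have $\binom{n+d}{d+1}\ge\binom{n+d}d$. So Theorem 4.2 gives $\beta(S)\le2d+2$. ∎

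### 4.3. Arbitrary sets

**Theorem 4.5.** *If $S$ has $k$ points and its affine hull has dimension $h$, then $\beta(S)\le2(k-h+1)$. For each $1\le h\le\min(n,k-1)$, some such set has no polynomial loss function of smaller degree.*

*Proof.* Assume $0\in S$, and let $\mathbb Rw_1,\dots,\mathbb Rw_j$ be the distinct lines of $\Lambda$. Put $d=k-h+1$ and $e=j-h+1$, so that $1\le e<d$. The set $A_i=\{s\ne0:sw_i\in S\}$ has size $m_i\le k-j=d-e$.

Extend $w_i$ to a basis of $\operatorname{span}S$ chosen among $w_1,\dots,w_j$. Let $\lambda_i$ be a linear form equal to $1$ at $w_i$ and to $0$ at the other basis vectors. Multiply it by one suitable linear form for each of the $j-h$ remaining vectors. This gives a form $\phi_i$ of degree $e$ with $\phi_i(w_i)=1$ and $\phi_i(w_l)=0$ for $l\ne i$.

Let $\pi_i$ be the polynomial of degree less than $m_i$ that equals $s^{-e}$ on $A_i$. Define
$$
a=\sum_i\phi_i\lambda_i^{d-e-m_i}\prod_{t\in A_i}(\lambda_i-t),\qquad
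b=x-\sum_i\phi_i\,\lambda_i\,\pi_i(\lambda_i)\,w_i .
$$
Then (C3) holds. Also $a(sw_i)=s^{d-m_i}\prod_{t\in A_i}(s-t)$ has only real roots. So $(a'/a)'<0$ away from these roots, and (C2) holds.

Let $p$ be a basis of the degree $d$ forms vanishing on $\Lambda$. For a linear form $\psi$, write $F_{i,\psi}=\phi_i\lambda_i^{d-e-1}\psi$.

Suppose $p(z)=0$ with $z\notin\Lambda$. Then there are scalars $c_i$ with $F(z)=\sum c_iF(w_i)$ for all degree $d$ forms $F$. Taking $F=F_{i,\psi}$ with $\psi(z)=0$ and $\psi(w_i)=1$ shows that every $c_i=0$. This forces $z=0$, a contradiction.

Given $v\notin\mathbb Rw_i$, choose $\psi$ with $\psi(w_i)=0$ and $\psi(v)=1$. Then $F_{i,\psi}$ vanishes on $\Lambda$ and $\partial_vF_{i,\psi}(w_i)=1$. So the Jacobian of $p$ has rank $n-1$ on $\Lambda\setminus\{0\}$. Thus (C1) holds, and Proposition 3.1 applies.

For sharpness, take $d$ points on a line and $h-1$ further points that make the affine hull $h$-dimensional. On that line, a polynomial loss function minus its minimum is nonzero and has $d$ multiple roots. Its degree is therefore at least $2d$. ∎

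In particular, every affinely independent set has a benign quartic whose zero set is exactly that set.

## 5. Many points in a fixed dimension

For fixed $n$, Theorem 4.2 gives degree $O(k^{1/(n-1)})$. On the other hand, Bézout's theorem for the nondegenerate solutions of $\nabla f=0$ shows that every $S$ satisfies
$$
\beta(S)\ge1+k^{1/n}.
$$
In this section we reach the exponent $1/n$ under metric assumptions. We build a loss function with a controlled radial logarithmic derivative, and multiply it by a growing radial weight.

Throughout, $C$ and $c$ denote positive constants depending only on $n$, and $r,\epsilon\in(0,1]$.

### 5.1. Localized interpolation

Put $\omega=1+\|x\|^2$ and $\mathcal R_D=\omega^{-D}\,\mathbb R[x]_{2D}$ for $D\ge1$. These spaces increase with $D$, and $\mathcal R_D\mathcal R_{D'}\subseteq\mathcal R_{D+D'}$. Write $\partial$ for the derivative along any unit vector. Every $\phi\in\mathcal R_D$ satisfies
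$$
|\partial^j\phi|\le CD^j\sup|\phi|\quad(j=1,2),\qquad |E\phi|\le D\sup|\phi|. \tag{5.1}
$$
To see this, parametrize a line by arc length $s$ so that $\omega=t^2+s^2$, with a constant $t\ge1$. The substitution $s=t\tan(\theta/2)$ turns $\phi$ into a trigonometric polynomial of degree at most $D$. We have $|\theta'|,|\theta''|\le2$ and $|s\theta'|\le1$. So (5.1) follows from Bernstein's inequality.

Let $T\subseteq B(0,1)$ be nonempty and $r$-separated. For $v\in T$, put
$$
\delta_v(x)=\min(1,\|x-v\|),\qquad\mu_v=(1+\delta_v/r)^{-n-1}.
$$
A ball of radius $2^jr$ contains at most $C2^{jn}$ points of $T$, and $|T|\le Cr^{-n}$. Therefore $\sum_v\mu_v\le C$ on $\mathbb R^n$.

The next lemma uses the standard method of interpolation by localized kernels with a diagonally dominant matrix; compare [4]. The symbol $*$ is one extra index.

**Lemma 5.1.** *There are $\rho=cr\le r/2$, $D\le C/r$, and functions $\ell_v\in\mathcal R_D$ for $v\in T\cup\{*\}$, such that:*

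1. *$|\ell_*|\le C$, and $|\ell_v|\le C\mu_v$ for $v\in T$;*
2. *if $u\in T$ and $\|x-u\|=\tau\rho$ with $0\le\tau\le1$, then $\ell_u(x)\ge1/2$ and $|\ell_v(x)|\le\tau/4$ for all indices $v\ne u$;*
3. *$\ell_*(x)\ge c$ if $\operatorname{dist}(x,T)\ge\rho$.*

*Proof.* Given $A\ge1$, choose an odd integer $J\in[A/r,3A/r]$. There is a polynomial $K$ of degree $(J-1)/2$ with $K(\sin^2\theta)=\sin(J\theta)/(J\sin\theta)$. Set
$$
\kappa_v(x)=K\Big(\frac{\|x-v\|^2}{\omega(x)\omega(v)}\Big)^{n+1}\in\mathcal R_{(n+1)J}.
$$
The argument of $K$ lies between $\delta_v^2/10$ and $1$. Hence $\kappa_v(v)=1$ and
$$
|\kappa_v|\le\min\Big\{1,\Big(\frac{\sqrt{10}\,r}{A\delta_v}\Big)^{n+1}\Big\}\le C\mu_v .
$$
Using $\sum\mu_v\le C$, we also get, for $0<\rho'\le r$,
$$
\sum_{v:\ \|x-v\|\ge\rho'}|\kappa_v(x)|\le C\Big(\frac r{A\rho'}\Big)^{n+1}. \tag{5.2}
$$

Choose $A$ so that this is at most $1/4$ for $\rho'=r$. The matrix $(\kappa_v(u))_{u,v\in T}$ then differs from the identity by at most $1/4$ in the maximum row sum norm. So any data in $[-1,1]$ on $T$ are interpolated by a combination of the $\kappa_v$ with coefficients in $[-2,2]$. The interpolant is bounded by $C$.

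For $v\in T$, let $\ell_v$ be $\kappa_v$ times the interpolant of the indicator of $v$. It satisfies (1), and it is $(C/r)$-Lipschitz by (5.1). So (2) holds for the indices in $T$ once $\rho=cr$ is small enough.

Now increase $A$ so that (5.2) is at most $1/4$ for $\rho'=\rho$. Let $I$ be the resulting interpolant of the constant $1$. Then $|I|\le1/2$ at distance at least $\rho$ from $T$. Take $\ell_*=c(1-I)$, with $c$ so small that $\ell_*$ is $1/(4\rho)$-Lipschitz. ∎

### 5.2. Loss functions with radial valleys

For $v\ne0$, let $\Pi_v$ be the orthogonal projection onto $v^\perp$. Define
$$
\|w\|_v^2=\|\Pi_vw\|^2+\epsilon^2\|w-\Pi_vw\|^2,\qquad Q_v(x)=\|x-v\|_v^2 .
$$
Then $\epsilon\|w\|\le\|w\|_v\le\|w\|$, and direct differentiation gives
$$
|\partial_wQ_v|\le2\|w\|_v\sqrt{Q_v},\qquad\partial_w^2Q_v=2\|w\|_v^2,\qquad EQ_v\ge-2\epsilon\|x\|\sqrt{Q_v}. \tag{5.3}
$$
Let $L$ be the least integer with $L\ge3$ and $2^L\ge\epsilon^{-4}$. Thus $L\le C\log(2/\epsilon)$.

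**Lemma 5.2.** *Let $T$ and $\rho$ be as in Lemma 5.1, with $0\notin T$. There is an SOS polynomial $g$ of degree at most $CL/r$, with zero set $T$ and $\nabla^2g\succ0$ on $T$, such that for all $x\notin T$ and $w\in\mathbb R^n$,*
$$
E\log g(x)\ge-\frac{CL}r-2\max_{v\in T}\frac{\epsilon\|x\|}{\|x-v\|_v}, \tag{5.4}
$$
$$
\partial_w^2\log g(x)\le C\Big(\frac{L\|w\|}r+\max_{v\in T}\frac{\|w\|_v}{\|x-v\|_v}\Big)^2. \tag{5.5}
$$
*Moreover, if $u\in T$ and $0<\|w\|<\rho$, then*
$$
(\partial_w^2\log g)(u+w)\le-2+CL\|w\|^2/r^2. \tag{5.6}
$$

*Proof.* Put $\gamma_*=\ell_*^2$, and $\gamma_v=\ell_v^2Q_v/(r^2\omega)$ for $v\in T$. Define
$$
G=\sum_{v\in T\cup\{*\}}\ell_v^{2L}\gamma_v,\qquad g=\omega^{(2L+2)D+1}G .
$$
Then $g$ is an SOS polynomial of degree at most $CL/r$ that vanishes on $T$. Since $E\log\omega\ge0$ and $\partial_w^2\log\omega\le2\|w\|^2$, it suffices to prove the remaining claims for $G$.

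We have $Q_v/\omega\le2\delta_v^2$, so $\gamma_v\le C\mu_v$ for $v\in T$. Apply (5.1) to the sums $\sum_v\pm\gamma_v$, for all choices of signs. This gives
$$
\sum_v|\partial^j\gamma_v|\le Cr^{-j}\quad(j=0,1,2),\qquad\sum_v|E\gamma_v|\le C/r. \tag{5.7}
$$
Likewise, $|\partial^j\ell_v|\le Cr^{-j}$ and $|E\ell_v|\le C/r$ for each index $v$.

*Case I: $\operatorname{dist}(x,T)\ge\rho$.* Let $c_1$ be the constant in Lemma 5.1(3). Then $G(x)\ge c_1^{2L+2}>0$. Write $t_v=\ell_v^{2L}\gamma_v$. Summing over the indices with $|\ell_v(x)|<c_1$, we get from (5.7)
$$
\sum|Et_v|\le\frac{CL}rc_1^{2L-1}\le\frac{C'L}rG,\qquad
\sum|\partial^2t_v|\le\frac{CL^2}{r^2}c_1^{2L-2}\le\frac{C'L^2}{r^2}G ,
$$
where $C'$ also depends only on $n$.

For each other $v\in T$, differentiate $t_v=\ell_v^{2L+2}Q_v/(r^2\omega)$ logarithmically. By (5.3),
$$
\frac{Et_v}{t_v}\ge-\frac{CL}r-\frac{2\epsilon\|x\|}{\|x-v\|_v},\qquad
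\frac{\partial_w^2t_v}{t_v}\le C\Big(\frac{L\|w\|}r+\frac{\|w\|_v}{\|x-v\|_v}\Big)^2 .
$$
The same bounds hold for $t_*$, without the terms involving $\|\cdot\|_v$. Add all these estimates and use $\partial_w^2\log G\le\partial_w^2G/G$. This proves (5.4) and (5.5).

*Case II: $\|x-u\|=\tau\rho$ with $u\in T$ and $0<\tau<1$.* Write
$$
G=\frac{\ell_u^{2L+2}Q_u}{r^2\omega}(1+H),\qquad
H=\frac{r^2}{Q_u}\cdot\sum_{v\ne u}\Big(\frac{\ell_v}{\ell_u}\Big)^{2L}\frac{\gamma_v\,\omega}{\ell_u^2}\ge0 .
$$
So $G$ is at least a positive multiple of $Q_u$ on this ball. Hence $G(x)>0$ and $\nabla^2G(u)\succ0$.

Let $j\in\{0,1,2\}$. We have $|\ell_v/\ell_u|\le\tau/2$ for $v\ne u$. By (5.7), the $j$th derivative of the sum in $H$ is bounded in absolute value by $CL^2(\tau/2)^{2L-2}r^{-j}$. Since $\sqrt{Q_u}\ge\epsilon\tau\rho$, (5.3) gives $|\partial^j(r^2/Q_u)|\le C(\epsilon\tau)^{-4}r^{-j}$. By the choice of $L$,
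$$
|\partial^jH|\le CL^24^{-L}\epsilon^{-4}\tau^{2L-6}r^{-j}\le Cr^{-j}.
$$
Therefore $\log G=\log Q_u+\zeta$, where $|\partial^j\zeta|\le CLr^{-j}$ for $j=1,2$. With $\|x\|\le2$ and (5.3), this gives (5.4) and (5.5).

Finally, $\log Q_u(u+tw)=2\log t+\text{const}$ has second derivative $-2$ at $t=1$. This gives (5.6). ∎

### 5.3. Degree bounds

**Theorem 5.3.** *Let $0\in S\subseteq B(0,1)$, let $r,\epsilon\in(0,1]$, and let $m\ge1$ be an integer. Assume that:*

1. *each point of $S$ has at most $m-1$ other points of $S$ at distance less than $r$;*
2. *if $u,v\in S\setminus\{0\}$ and $0<\|u-v\|<r$, then the sine of the angle between $u$ and $v$ is at least $\epsilon$.*

*Then $\beta(S)\le Cm\log(2/\epsilon)/r$.*

*Proof.* By greedy coloring, $S\setminus\{0\}$ splits into at most $m$ nonempty $r$-separated sets $T_j$. Let $g_j$ be given by Lemma 5.2 for $T_j$. Choose $\eta>0$ so small that $\prod g_j>0$ and $E\log\prod g_j>-2$ when $\|x\|^2\le\eta$. Define
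$$
f=\|x\|^2(\|x\|^2+\eta)^N\prod_jg_j,\qquad N=\lceil AmL/r\rceil ,
$$
where $A$ is a sufficiently large constant depending only on $n$. Then $f$ is SOS of the required degree. Its zero set is $S$, and $\nabla^2f\succ0$ there. Also $E\log f>0$ for $0<\|x\|^2\le\eta$.

For $v\in S\setminus\{0\}$, put
$$
s_v(x)=\frac{\|x-v\|_v}{\epsilon\|x\|}\ge\frac{\|x-v\|}{\|x\|}.
$$
If $\|x\|^2\ge\eta$ and $x\notin S$, the radial weight contributes at least $N$ to $E\log f$. So (5.4) gives
$$
E\log f\ge\frac N2-2\sum_j\max_{v\in T_j}\frac1{s_v}. \tag{5.8}
$$
For $\|x\|\ge2$, every $s_v\ge1/2$, so $E\log f\ge N/4$. Thus $f$ is coercive.

Let $z\notin S$ be a critical point. Then $\eta<\|z\|^2<4$. Choose $u$ that minimizes $s_u(z)$, and put
$$
s=s_u(z),\qquad w=z-u,\qquad y=\Pi_uz=\Pi_uw.
$$
By (5.8), $s\le4m/N\le r/10$. By the definition of $s$,
$$
\|w\|\le s\|z\|\le 2s,\qquad\|y\|\le\epsilon s\|z\| .
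$$
We show that $w$ is a direction of negative curvature.

First, $s_v(z)\ge r/4$ for every $v\ne u$. If $\|u-v\|\ge r$, this follows from $s_v(z)\ge(r-2s)/2$. Otherwise, since $z-y\in\mathbb Ru$, assumption (2) gives
$$
\|z-v\|_v\ge\|\Pi_vz\|\ge\epsilon\|z-y\|-\|y\|\ge\epsilon\|z\|(1-2s),
$$
so $s_v(z)\ge4/5$. Returning to (5.8), we get $1/s\ge N/4-4m/r\ge N/8$. Thus $s\le8/N$, and in particular $\|w\|<\rho$.

Next, write $u=\lambda(z-y)$. Then $w-y=(1-\lambda)(z-y)$. Since $\|w-y\|\le s\|z\|$ and $\|z-y\|\ge0.9\|z\|$, we have $|1-\lambda|\le2s$. Also $w=(1-\lambda)z+\lambda y$ and $\|z\|_v\le\|z-v\|_v+\epsilon\|z\|$. Hence, for $v\ne u$,
$$
\frac{\|w\|_v}{\|z-v\|_v}\le\frac{2s\|z\|_v+2\|y\|}{\|z-v\|_v}\le2s+\frac{4s}{s_v(z)}\le\frac{18s}r .
$$

Apply (5.6) to the class containing $u$, and (5.5) to the other classes. The radial weight contributes at most $2(N+1)\|w\|^2/\|z\|^2$ to $\partial_w^2\log f(z)$. Altogether,
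$$
\partial_w^2\log f(z)\le-2+2(N+1)s^2+Cm(Ls/r)^2\le-2+C/A<0 .
$$
Since $\nabla f(z)=0$ and $f(z)>0$, this says that $w^T\nabla^2f(z)w<0$. ∎

**Corollary 5.4.** *Fix $n\ge2$.*

1. *Every $r$-separated set $S\subseteq B(0,1)$ has $\beta(S)\le C/r$. In particular, $\beta(S)=\Theta(k^{1/n})$ when $r\ge ck^{-1/n}$.*
2. *Let $S$ consist of $k$ independent samples from a fixed bounded density with bounded support. With probability $1-O(1/k)$,*
$$
1+k^{1/n}\le\beta(S)\le C_1k^{1/n}(\log k)^{2-1/n},
$$
*where the constants depend only on the density.*

*Proof.* For (1), move one point to the origin and scale by $1/2$. Then apply Theorem 5.3 with $m=\epsilon=1$.

For (2), let constants depend on the density. Scale the support to have diameter at most $1$, and move the first sample to the origin. Take
$$
r=(\log k/k)^{1/n},\qquad m=\lceil C_2\log k\rceil,\qquad\epsilon=k^{-3}.
$$
Given one sample, the number of others within distance $r$ is binomial with mean at most $C\log k$. It is at least $m$ with probability at most $(eC\log k/m)^m\le k^{-2}$, if $C_2$ is large.

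Given the first sample and a sample $u$, the angle condition can fail for $v$ only if $v\in B(0,1)$ lies within distance $\epsilon$ of $\mathbb Ru$. This has probability $O(\epsilon^{n-1})=O(k^{-3})$.

By the union bound, both assumptions of Theorem 5.3 hold with probability $1-O(1/k)$. The lower bounds are the Bézout bound stated at the start of this section. ∎

## 6. Conclusions

We have constructed loss functions without spurious minimizers in the original variables. For fixed degree and large dimension, they cover asymptotically as many generic points as any SOS loss function can. For generic sets with $k<\binom{2n-2}{n}$ and $n\ge4$, the cost in degree is at most two, and this cost is sometimes unavoidable. In fixed dimension, the optimal exponent is $1/n$ for evenly spaced sets and for random sets.

Two questions remain open. Proposition 3.1 does not give explicit values for $\eta$ and $M$. Also, for fixed $n$, the best exponent valid for all configurations outside a proper algebraic subset is only shown here to lie between $1/n$ and $1/(n-1)$.
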